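# Planning with Interval Probabilities in Time Polylogarithmic in Plan Length, for a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstraction-based planner needs short descriptions of plans and of sets of plans. These descriptions should be sound, closed under composition, and precise even when the plans are long. We study how short they can be for open-loop plans over $n$ explicitly listed states, with actions given by interval mass assignments and utilities in $[0,1]$. We introduce *shape tables*, which record to a fixed relative precision how a plan moves a vector of expected utilities. With them we find a plan of at most $T$ actions whose lower expected utility is within $\varepsilon$ of optimal, in time $(\log T)^{O(n^2)}\varepsilon^{-O(n)}$ times a polynomial in the input length. Grid methods take time $(T/\varepsilon)^{O(n)}$. The algorithm extends to every acyclic abstraction network, and for such networks its exponent $n^2$ is optimal up to a constant factor under the Exponential Time Hypothesis. We also prove, unconditionally, that for fixed $n\ge 14$ and a fixed small error, deterministic forward projection of $T$ actions requires $(\log T)^{\Theta(n^2)}$ bits of memory.

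## Introduction

Decision-theoretic refinement planners such as DRIPS (Haddawy, Doan, & Goodwin 1995) search a space of plans described by a network of choices and sequences. They bound the expected utility of a whole set of plans and discard the set if it is dominated. This requires a representation of imprecise knowledge that survives both projection and abstraction.

Chrisman (1992) proposed mass assignments for this purpose. Doan (1996) pointed out that they are not closed under Chrisman's rule. He replaced them with interval mass assignments and gave a sound projection rule whose cost is exponential in the length of the plan. He left its precision open, and argued from experiments that repeated projection need not dilute the bounds. The question behind this work is how much must be remembered about a plan, or a set of plans, to keep its expected utility bounds tight at every length.

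The obstacle is the accumulation of error. A plan of $T$ actions can lose something at each of $T$ steps, so the usual remedy is to round to a grid of spacing $\varepsilon/T$, as in the grid methods of Lovejoy (1991). On $n$ states this costs $(T/\varepsilon)^{O(n)}$. Long plans cannot be ignored. A small network can describe exponentially long ones, and without a bound on length the optimal value cannot be approximated at all (Madani, Hanks, & Condon 2003).

We show that for fixed $n$ the dependence on $T$ can be reduced exponentially, with no assumption of discounting or mixing. Our results concern open-loop plans on a finite, explicitly listed state space, with utilities in $[0,1]$ and additive error $\varepsilon$.

- We give a sound representation that is closed under sequencing and choice (Theorem 1).
- We solve the planning problem for a network of input length $S$ and height $h$ in time $S^{O(1)}(2h)^{O(n^2)}\varepsilon^{-O(n)}$ (Theorem 2). For fixed $n$ this is a fully polynomial approximation scheme. For the plans of length at most $T$ we can take $h=O(\log T)$. To our knowledge this is new even for precise probabilities.
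- We give a sound projection rule with error $\varepsilon$ that keeps $(\log T)^{O(n^2)}\varepsilon^{-O(n)}$ bits (Theorem 3).
- We show that the exponent $n^2$ has the right order in both results. For deterministic projection this is unconditional (Theorem 4). For planning in networks it follows from the Exponential Time Hypothesis (Theorem 5).

The next section reviews the interval representation. We then bound the effect of small relative errors, using an idea from the study of branching programs. The following two sections define shape tables and apply them to planning and projection. We end with the lower bounds and with related work.

## The Interval Representation

**World and Action** The state space is $\Omega=\{1,\dots,n\}$, with $n\ge2$. An *interval mass assignment* (IMA) is a list of branches $\langle I,B\rangle$, where $I\subseteq[0,1]$ is a closed interval with rational endpoints and $B\subseteq\Omega$ is nonempty. It represents every distribution obtained as follows. Choose a mass in $I$ for each branch, with the masses summing to 1, and divide each mass among the states of its set $B$.

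An action $a$ gives an IMA for each state $q$. We write $K_a(q)$ for the set it represents, which we assume is nonempty. As in (Doan 1996), the distribution that actually governs a transition may be any member of $K_a(q)$, chosen separately for each state and each step. Plans start in state 1. An uncertain initial world can be modeled as a first action.

For $v\in\mathbb R^n$ let

$$F_av(q)=\operatorname*{opt}_{P\in K_a(q)}\ \sum_{q'}P(q')v(q').$$

Here opt is fixed throughout, as min for lower expected utilities or as max for upper ones. The optimum is found by a greedy knapsack computation that depends only on the order of the coordinates of $v$ (Doan 1996, Theorem 2). So $F_a$ is linear on each of the $n!$ cones on which that order is fixed.

**Plans** A plan is a sequence $w=a_1\cdots a_T$, and we put $F_w=F_{a_1}\circ\cdots\circ F_{a_T}$. By backward induction, the lower or upper expected utility of $w$ for a utility function $u\in[0,1]^n$ is $F_wu(1)$. The operator $F_w$ is monotone, commutes with adding a constant, and maps $[0,1]^n$ into itself.

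**Plan Spaces** A *network* is a rooted acyclic graph in which each node $X$ denotes a set of plans $\Pi(X)$.

- An *action node* denotes a single action.
- A *choice node* denotes the union of its children's sets.
- A *sequence node* $X=YZ$ denotes all plans $w_1w_2$ with $w_1\in\Pi(Y)$ and $w_2\in\Pi(Z)$.

Nodes may be shared, and each occurrence of a shared node is instantiated separately. The *height* of a node is the largest number of sequence nodes on a path starting from it. A node of height $h$ has plans of length at most $2^h$.

**Projection Rules** A *projection rule* reads a plan one action at a time and updates its memory deterministically. At the end it is given $u$ and reports a lower and an upper expected utility. It is *sound* if the reported interval contains the exact one. It has *precision* $\varepsilon$ if each endpoint is within $\varepsilon$ of the exact endpoint.

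Doan's rule is sound but can lose everything. Take two states and an action that leads to either of them with a probability in $[\frac12-\delta,\frac12+\delta]$. After any number of executions, this is still the exact interval for each state. The rule multiplies intervals along paths. After $T$ executions it reports $[x,1-x]$ with $x=(1-2\delta)^T/2$, which tends to $[0,1]$.

## Error Model

We first show that small *relative* errors in the transition probabilities accumulate very slowly when there are few states.

**The Variation of a Plan** The following lemma is a version, for arbitrary transition probabilities, of the coin theorem for narrow branching programs (Brody & Verbin 2010; Steinberger 2013). The idea of reducing the number of states by fixing part of the randomness comes from that work.

**Lemma 1** *Let $X_0,X_1,\dots$ be a Markov chain, not necessarily homogeneous, with a fixed initial state, at most $2^h$ steps ($h\ge1$), and at most $n$ possible states at each time. Let $Y\in[0,1]$ be a function of the final state, and let $M_t=E[Y\mid X_t]$. Then*

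$$E\sum_t|M_t-M_{t-1}|\ \le\ V:=3(32h)^{n-1}.$$

*Proof.* Fix $T=2^h$ and let $V_n$ be the supremum of the left side. Clearly $V_1=0$. For $n\ge2$, add dummy states so that the state set is always $\Omega$.

Write $X_t=f_t(X_{t-1},\omega_t)$, where the $\omega_t$ are independent and uniform on $[0,1]$, and each $f_t(q,\cdot)$ is nondecreasing. If $f_t(\cdot,\omega)$ and $f_t(\cdot,\omega')$ are both permutations, then they are equal, because one dominates the other pointwise and they have the same sum. Call step $t$ *active* if $f_t(\cdot,\omega_t)$ is not a permutation. Let $A_t$ be this event and $p_t$ its probability.

Let $\Lambda=2\ln T$. Cut time into blocks so that $\sum p_t<\Lambda+1$ in every block and $\sum p_t\ge\Lambda$ in every block but the last.

Consider one block. Let $Z$ be the total change of $M$ over it, $N$ its number of active steps, and $D_t=E[Z\mid\omega_1,\dots,\omega_t]$. Given the past, the increment $D_t-D_{t-1}=M_t-M_{t-1}$ has mean zero and is constant outside $A_t$. Hence

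$$E|M_t-M_{t-1}|\le 2E\big[|D_t-D_{t-1}|1_{A_t}\big]\le 2E\big[|Z|1_{A_t}\big]+2p_tE|Z|.$$

Put $R=2(\Lambda+1)+\ln T$. Then $E(N-R)^+\le Ee^{N-R}\le1/T$, so $E[|Z|N]\le R\,E|Z|+1/T$. We sum over the steps of the block and then over the at most $T$ blocks. Writing $Z_j$ for the change over block $j$, we get

$$E\sum_t|M_t-M_{t-1}|\le(14\ln T+6)\sum_jE|Z_j|+2.\tag{1}$$

Now call the blocks of one parity *live*, and let $\mathcal G$ be the randomness of all the other blocks. For a live block $j$ put

$$Z'_j=E[Y\mid\mathcal G,\text{ live blocks}\le j]-E[Y\mid\mathcal G,\text{ live blocks}<j].$$

By independence, $Z_j$ is the conditional expectation of $Z'_j$ given blocks $1,\dots,j$. So $E|Z_j|\le E|Z'_j|$.

With probability at least $1-Te^{-\Lambda}=1-1/T$, every non-live block other than the last block contains an active step. Its composite map then has at most $n-1$ values. For such $\mathcal G$, the states at the beginnings of the live blocks form a Markov chain with a fixed initial state and at most $n-1$ possible states at each time. All the $Z'_j$ but the last are martingale increments of this chain, of the kind in the lemma. Their expected absolute sum is therefore at most $V_{n-1}$. The last one contributes at most 1, and the exceptional values of $\mathcal G$ contribute at most $T\cdot1/T$.

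Each parity thus contributes at most $V_{n-1}+2$ to $\sum_jE|Z_j|$. With $K=28\ln T+12\le32h$, inequality (1) gives $V_n\le K(V_{n-1}+2)+2$. Hence $V_n+3\le K(V_{n-1}+3)$, and the lemma follows. ∎

**Tilting Actions** Call a distribution $P'$ a *$\sigma$-tilt* of $P$ if $e^{-\sigma}P\le P'\le e^{\sigma}P$ coordinatewise. Define

$$F_a^{+\sigma}v(q)=\operatorname*{opt}_{P\in K_a(q)}\ \max_{P'\text{ a }\sigma\text{-tilt of }P}P'\cdot v .$$

Define $F_a^{-\sigma}$ in the same way with an inner minimum. Both extend to plans by composition. They are monotone and commute with adding a constant.

**Lemma 2** *If $w$ has at most $2^h$ actions and $v\in[0,1]^n$, then*

$$F_wv-\sigma V\le F_w^{-\sigma}v\le F_w^{+\sigma}v\le F_wv+\sigma V.$$

*Proof.* First take a chain with transition matrices $P_t$, and a second chain whose rows $P'_t(q,\cdot)$ are $\sigma$-tilts of the rows $P_t(q,\cdot)$. On their common support put $\lambda_t=\ln(P'_t/P_t)$. For $0\le s\le1$ consider the chain whose rows are proportional to $P_te^{s\lambda_t}$. The derivative in $s$ of its expected final value of $v$ is

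$$\sum_tE\big[\lambda_t(X_{t-1},X_t)\,(M_t-M_{t-1})\big],$$

where the expectation and the martingale refer to that chain. By Lemma 1 this is at most $\sigma V$ in absolute value. So the values of the two chains differ by at most $\sigma V$.

Now let opt be min. Fix choices $P_t(q,\cdot)\in K_{a_t}(q)$ that attain $F_wv$. Then $F_w^{+\sigma}v$ is at most the value of some tilt of this chain, which proves the last inequality. Also, $F_w^{-\sigma}v$ is the value of a tilt of some admissible chain, and every admissible chain has value at least $F_wv$. This proves the first inequality. The middle one is immediate. For opt equal to max, replace $v$ by $1-v$. ∎

**Distorting Utilities** Fix $0<\eta\le1/5$. A *distortion* is a function $\varphi:\mathbb R\to\mathbb R$ whose difference quotients all lie in $[1/(1+\eta),\,1+\eta]$. We apply it to vectors coordinatewise. A distortion of the utility scale can be paid for by a tilt whose size does not depend on the length of the plan.

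**Lemma 3** *For every distortion $\varphi$, plan $w$ and vector $v$,*

$$\varphi(F_w^{+\sigma}v)\le F_w^{+(\sigma+2\eta)}\varphi(v)\quad\text{and}\quad\varphi(F_w^{-\sigma}v)\ge F_w^{-(\sigma+2\eta)}\varphi(v).$$

*Proof.* Let $P'$ be a distribution and $m=P'\cdot v$. Let $r(q)$ be the difference quotient of $\varphi$ between $m$ and $v(q)$, or 1 if these are equal. Let $P''$ be the distribution proportional to $P'/r$. It is a $2\eta$-tilt of $P'$. Moreover

$$\sum_q\frac{P'(q)}{r(q)}\big(\varphi(v(q))-\varphi(m)\big)=\sum_qP'(q)\big(v(q)-m\big)=0,$$

so $P''\cdot\varphi(v)=\varphi(P'\cdot v)$. As $\varphi$ is increasing, both inequalities follow for a single action. Monotonicity extends them to plans by induction. ∎

## Abstract Action Model

We describe a plan by the pairs $(v,F_wv)$, regarding each pair as $2n$ labeled points on a line. By Lemma 3 we need only know the gaps between these points to a small relative error. It matters that the input and output are rounded together. A plan that moves a value very slightly then leaves a very small gap, and that gap is recorded to the same relative precision as the large ones.

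**Shapes** Let $\eta\le1/5$ and $\theta<1$ be powers of two, and put $\tau=3n\theta$. The *allowed gaps* are the numbers in $[0,1]$ of the form $m2^j\theta$, with integers $0\le m\le2/\eta$ and $j\ge0$. For each $g\in[0,1]$, the largest allowed gap $\hat g\le g$ satisfies $g\le(1+\eta)\hat g+\theta$.

A *shape* is a vector in $[0,1]^k$ with minimum 0 whose consecutive sorted coordinates differ by allowed gaps. We use only $k=2n$ and $k=3n$. The number of shapes is at most

$$k!\,\big((2/\eta+1)(\log_2(1/\theta)+1)\big)^{k}.\tag{2}$$

For $x\in[0,1]^k$, let $\mathrm{round}(x)$ be the shape obtained by sorting $x$, rounding each gap down, and moving the minimum to 0. The vector $r=\mathrm{round}(x)$ satisfies

$$0\le r_i-r_j\le x_i-x_j\le(1+\eta)(r_i-r_j)+\tau\qquad\text{whenever }x_i\ge x_j.\tag{3}$$

Call any $r$ satisfying (3) an *underestimate* of $x$. This property passes to subsets of the coordinates, and $x$ is an underestimate of itself.

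Call two vectors *close*, written $x\approx x'$, if

$$x_i-x_j\le(1+\eta)(x'_i-x'_j)^++\tau\qquad\text{for all }i,j,$$

and the same holds with $x$ and $x'$ exchanged. By (3), any two underestimates of the same vector are close.

**Shape Tables** The table of a node is a set of shapes in $[0,1]^{2n}$. Each entry carries a *witness* plan.

**Abstraction Rule 1** *Tables are computed from the leaves of the network upward.*

1. *For an action $a$, the table consists of all shapes close to $(v,F_av)$ for some $v\in[0,1]^n$. Their witness is $a$.*
2. *For a choice node, the table is the union of the children's tables.*
3. *For $X=YZ$, consider every shape $(v,y,z)\in[0,1]^{3n}$ such that $(v,y)$ is close to an entry of the table of $Z$ and $(y,z)$ is close to an entry of the table of $Y$. Put every shape close to $(v,z)$ in the table of $X$. Its witness is the witness of the entry for $Y$ followed by that of the entry for $Z$.*

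*One witness is kept for each entry.*

Step 1 is a linear programming problem on each cone where $F_a$ is linear. Indeed, once the shape $x$ is fixed, each condition in $x\approx x'$ is either vacuous or linear in $x'$.

Say that a pair $(v,y)$ is *$(\sigma,\rho)$-valid* for $w$ if

$$F_w^{-\sigma}v-\rho\le y\le F_w^{+\sigma}v+\rho .$$

Let $\beta=4n\tau$, $\rho_0=2\beta$ and $\rho_{j+1}=3\rho_j+7\beta$. Then $\rho_j\le6\cdot3^j\beta$. The next theorem says that a table misses no plan, and that each entry is nearly achieved by its witness.

**Theorem 1** *Let $X$ be a node of height $j$.*

*(a) For all $w\in\Pi(X)$ and $v\in[0,1]^n$, the table of $X$ contains $\mathrm{round}(v,F_wv)$.*

*(b) Each entry of the table is $((4j+2)\eta,\rho_j)$-valid for its witness, and the witness belongs to $\Pi(X)$.*

*Proof.* Both parts are proved by induction on the network, and choice nodes are immediate.

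(a) For an action node, $\mathrm{round}(x)\approx x$. For $X=YZ$ and $w=w_1w_2$, put $y=F_{w_2}v$ and $z=F_{w_1}y$. Let $(\hat v,\hat y,\hat z)=\mathrm{round}(v,y,z)$. The pairs $(\hat v,\hat y)$, $(\hat y,\hat z)$ and $(\hat v,\hat z)$ are underestimates of $(v,y)$, $(y,z)$ and $(v,z)$. They are therefore close to the roundings of these three pairs. The first two roundings are in the tables of $Z$ and $Y$ by induction. So step 3 puts $\mathrm{round}(v,z)$ in the table of $X$.

(b) Suppose $x\approx x'$ in $\mathbb R^{2n}$. Sort the coordinates by $x$. Let $g\ge0$ be a consecutive gap of $x$, and let $g'$ be the corresponding signed difference in $x'$. Closeness gives

$$g/(1+\eta)-2\tau\le g'\le(1+\eta)g+\tau.$$

Choosing a slope on each gap, we obtain a piecewise linear distortion $\varphi$ with $\|x'-\varphi(x)\|_\infty\le\beta$.

Write $x=(v,y)$ and $x'=(v',y')$, and suppose that $x$ is $(\sigma,\rho)$-valid for $w$. By Lemma 3,

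$$y'\le\varphi(F_w^{+\sigma}v)+(1+\eta)\rho+\beta\le F_w^{+(\sigma+2\eta)}v'+(1+\eta)\rho+2\beta .$$

The lower bound is symmetric. So passing to a close pair changes $(\sigma,\rho)$ into $(\sigma+2\eta,\ (1+\eta)\rho+2\beta)$. An exact pair is $(0,0)$-valid, which settles action nodes.

If $(v,y)$ is $(\sigma,\rho)$-valid for $w_2$ and $(y,z)$ is $(\sigma,\rho)$-valid for $w_1$, then $(v,z)$ is $(\sigma,2\rho)$-valid for $w_1w_2$, by monotonicity. Step 3 passes to close pairs, composes them, and passes to a close pair once more. This adds $4\eta$ to $\sigma$. It replaces $\rho$ by

$$2(1+\eta)\big((1+\eta)\rho+2\beta\big)+2\beta\le3\rho+7\beta .$$

The claim follows. ∎

The additive error $\rho_j$ grows exponentially with the height. This is harmless, because $\theta$ enters (2) only through its logarithm. The relative error grows linearly.

## Plan Model

**Computing Expected Utilities** Given a height bound $h\ge1$ and $\varepsilon\in(0,1]$, take the largest powers of two with

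$$\eta\le\frac{\varepsilon}{4(32h)^n},\qquad\theta\le\frac{\varepsilon}{300\cdot3^hn^2}.$$

By (2), the number of shapes is then $(2h)^{O(n^2)}\varepsilon^{-O(n)}$. Also

$$(4h+2)\eta V+\rho_h+\eta+\tau\le\varepsilon/2.\tag{4}$$

Let $u\in[0,1]^n$. Call an entry $(v,y)$ *matching* if $|(v_q-v_1)-(u_q-u_1)|\le\eta+\tau$ for all $q$. Its *score* is $y_1-v_1+u_1$. For a node $X$ of height at most $h$ we have two facts.

(i) *For each $w\in\Pi(X)$, some matching entry has a score within $\varepsilon/2$ of $F_wu(1)$.* Take $\mathrm{round}(u,F_wu)$, which is in the table by Theorem 1(a). By (3), rounding changes each difference of coordinates by at most $\eta+\tau$.

(ii) *The score of a matching entry with witness $w$ is within $\varepsilon/2$ of $F_wu(1)$.* By Theorem 1(b) and Lemma 2, $|y_1-F_wv(1)|\le(4h+2)\eta V+\rho_h$. Matching gives $|F_wv(1)-v_1+u_1-F_wu(1)|\le\eta+\tau$. Now apply (4).

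**Finding a Plan** The planner computes the table of the root and picks the matching entry with the highest score.

**Theorem 2** *There is a deterministic algorithm with the following guarantee. Its input, of length $S$, is a network of height at most $h\ge1$ on $n$ states, a rational utility function $u\in[0,1]^n$, and $\varepsilon\in(0,1]$. It returns a plan of the network whose lower expected utility is within $\varepsilon$ of the maximum. It also returns an interval of length $\varepsilon$ containing that maximum. The running time is*

$$S^{O(1)}\,(2h)^{O(n^2)}\,\varepsilon^{-O(n)}.$$

*The plan is returned as a network without choice nodes. The same holds for upper expected utility.*

*Proof.* Let $s^*$ be the highest score. By (i), no plan has value above $s^*+\varepsilon/2$. By (ii), the witness of the chosen entry has value at least $s^*-\varepsilon/2$.

A sequence node takes time polynomial in the number of shapes. An action node takes $n!$ linear programs per shape. A coordinate of a shape has $O(h+\log(n/\varepsilon))$ bits. Each witness is stored as an action or as pointers to earlier entries, and these pointers form the returned network. ∎

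The plans of length at most $T$ form a network of height $O(\log T)$. Start with a choice among all the actions and an action that does nothing. Double it repeatedly, and join the powers that occur in the binary expansion of $T$.

**Corollary 1** *For $T\ge4$ given in binary, an $\varepsilon$-optimal plan of length at most $T$ can be found, in this compressed form, in time $S^{O(1)}(\log T)^{O(n^2)}\varepsilon^{-O(n)}$.*

For every $n$ the factor $(\log T)^{O(n^2)}$ is $T^{o(1)}$. So when $T$ is given in unary, the problem is fixed-parameter tractable in $n$ and $1/\varepsilon$.

**Projecting Plans** The same tables give a forward rule, through the binary counter of Bentley and Saxe (1980).

**Projection Rule 1** *Keep the tables, for opt equal to min, of consecutive blocks of the plan whose lengths are distinct powers of two. On reading an action, append its table. While the last two blocks have equal length, merge them by step 3 of Abstraction Rule 1. Given $u$, merge all the remaining blocks, take any matching entry, and report its score minus $\varepsilon/2$ as the lower expected utility. The reported upper expected utility is 1 minus the reported lower one for $1-u$.*

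**Theorem 3** *For nonempty plans of at most $T\ge4$ actions, Projection Rule 1 with $h=\lceil2\log_2T\rceil$ is sound and has precision $\varepsilon$. It keeps $(\log T)^{O(n^2)}\varepsilon^{-O(n)}$ bits between actions.*

*Proof.* The merges form a network of height at most $h$ without choice nodes. Every witness at its root is the plan itself, so witnesses need not be stored. Fact (i) gives a matching entry, and fact (ii) gives soundness and precision. There are at most $\log_2T+1$ blocks, and each table takes one bit per shape. ∎

## Limits of the Model

The exponent $n^2$ has two sources. The gaps are kept to a relative precision of $(\log T)^{-O(n)}$, and there are $O(n)$ of them. We now show that both factors are needed at once.

**Amplifying a Small Bias** A *coin* is a plan that takes the state *start* to one of the states *heads* and *tails*. Given coins of level 0, we build coins of higher level, in the manner of the AND-OR programs of Brody and Verbin (2010).

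Fix an integer $L\ge27$ and put $r=1/(2^L+1)$. Level $k$ has three new states, *won*, *lost* and *failed*, which the actions of lower levels leave fixed. A state that is not mentioned in a step stays where it is. A coin of level $k$ plays $2^L$ rounds of the following form.

1. From *start*, move to *lost* with probability $r$.
2. Do the following $L$ times: run a coin of level $k-1$, then move *heads* to *start* and *tails* to *failed*.
3. Move *start* to *won* and, at the same time, *failed* to *start*.

After the last round it moves *won* to *heads* and *lost* to *tails*, and it sends *start* to each of the two with probability $\frac12$. Each level multiplies the length of the plan by at most $2^{2L}$ and adds $O(L)$ nodes to a network.

**Lemma 4** *Consider a coin of level $k$. If each of its level 0 coins gives heads with conditional probability exactly $\frac12$, then it gives heads with probability $\frac12$. If each gives heads with conditional probability at most $\frac12-\gamma$, where $\gamma\ge(27/L)^k$, then it gives heads with probability at most $\frac12-\frac1{54}$.*

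*Proof.* Consider one level. A round that begins in *start* is lost with probability $r$. With fair coins it is won with probability $(1-r)2^{-L}=r$, which proves the first claim.

Suppose the coins of the level below have heads probability at most $\frac12-\gamma'$. A round that begins in *start* is then won with probability at most $r(1-2\gamma')^L$. Each round begins in *start* with probability at least $(1-2r)^{2^L}\ge\frac19$, and $2^Lr\ge\frac23$. Therefore

$$P(\text{lost})-P(\text{won})\ge\tfrac2{27}\big(1-(1-2\gamma')^L\big)\ge\tfrac2{27}\min(\gamma'L,\tfrac12).$$

So the new bias is at least $\min(\gamma'L/27,\frac1{54})$. The second claim follows by induction on $k$. ∎

**The Cost of Projection** The next bound holds whatever representation the rule uses, and whether or not the rule is sound.

**Theorem 4** *Fix $n\ge14$ and let $d=\lfloor(n-6)/4\rfloor$. Every deterministic projection rule with precision $1/200$ on all plans of at most $T$ actions over $n$ states needs $\Omega((\log T)^{d^2/2})$ bits of memory. The constant depends only on $n$. This holds even if the rule is told the number of the current step.*

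*Proof.* Let $T$ be large. Put

$$L=\Big\lfloor\frac{\log_2T}{4d}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{(L/27)^d/(16d)}\Big\rfloor .$$

Let $G=\{0,\frac1m,\dots,\frac{m-1}m\}^d$. Then $|G|=\Omega((\log T)^{d^2/2})$.

The level 0 coins use *start*, *heads*, *tails*, a state *ready*, and $d+2$ outcome states. For $z\in G$ define a distribution on the outcome states by

$$p_z=\Big(\frac{z_1}{2d},\dots,\frac{z_d}{2d},\ \frac{|z|^2}{2d},\ \text{the remainder}\Big).$$

A coin first *writes* a subset $A\subseteq G$, using two actions for each $z\in G$ in turn. If $z\in A$, the first action has the set-valued effect $\{\textit{start},\textit{ready}\}$ in *start*. Otherwise it does nothing. The second action sends *ready* to the distribution $p_z$.

The coin then *queries* a point $\zeta\in G$. This action sends *start* to *tails*. It sends outcome $i$ to *heads* with probability

$$\frac12+\frac{c_i-|\zeta|^2}{16d},\qquad c=(4d\zeta_1,\dots,4d\zeta_d,\,-2d,\,0),$$

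and otherwise to *tails*. These probabilities lie in $[0,1]$. Under $p_z$ the probability of heads is $\frac12-|z-\zeta|^2/(16d)$. So it can be made exactly $\frac12$ if $\zeta\in A$. If $\zeta\notin A$, it is at most $\frac12-\gamma$, where $\gamma=1/(16dm^2)\ge(27/L)^d$.

Use these coins in a coin of level $d$. It has $4d+6\le n$ states and length at most $2^{2Ld}(2|G|+1)\le T$.

Suppose the rule has fewer than $2^{|G|}$ memory states. We build two plans, one level 0 coin at a time, on which its memory agrees at the start of every such coin. From the common memory state, two different subsets $A$ and $A'$ must lead to the same memory state after being written. Name them so that there is a point $\zeta\in A\setminus A'$. The first plan writes $A$, the second writes $A'$, and both query $\zeta$. All their other actions are identical.

The rule ends in the same memory state on both plans. By Lemma 4, the upper probability of *heads* is at least $\frac12$ for the first plan and at most $\frac12-\frac1{54}$ for the second. This contradicts precision $1/200$. ∎

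In particular, for $n\ge14$ no rule keeps this precision on long plans by storing a bounded number of $O(\log T)$-bit numbers. This covers a mass assignment, an IMA with one interval per set, and a lower probability for each event, when they are stored to that accuracy.

**The Cost of Planning** The Exponential Time Hypothesis (ETH) states that 3-SAT on $N$ variables cannot be solved in time $2^{cN}$ for some $c>0$. We use a standard consequence of the sparsification lemma (Impagliazzo, Paturi, & Zane 2001) and the linear-size reduction to one-in-three satisfiability (Schaefer 1978). Under ETH there is $c_0>0$ such that no algorithm running in time $O(2^{c_0N})$ decides whether $N$ equations of the form $x_i+x_j+x_k=1$ have a solution $x\in\{0,1\}^N$.

**Theorem 5** *Assume ETH. There are constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, no algorithm running in time $O(S^{cn^2})$ estimates the optimal expected utility of networks on $n$ states to within $1/200$. This holds even when all probabilities are precise.*

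*Proof.* Let $d=\lfloor(n-3)/12\rfloor$. Split the equations into $d$ groups of at most $\lceil N/d\rceil$. Treat the equations of a group as the digits of a single equation in base 4, where no carries can occur. This gives an equivalent system

$$\sum_ia_{ij}x_i=b_j\quad(j=1,\dots,d),\qquad0\le a_{ij},b_j<B=4^{\lceil N/d\rceil}.$$

The level 0 coins use *start*, *heads*, *tails*, and the $9d$ states $(j,\xi,\xi')$ with $\xi,\xi'\in\{0,1,-1\}$. The first action moves *start* to $(j,0,0)$ for a uniformly random $j$. Then come steps $i=1,\dots,N+1$.

In step $i$, each of $\xi$ and $\xi'$ that is still 0 is independently replaced by a random sign, with probability $1/(N+2-i)$. For $i\le N$ this sign has mean $a_{ij}x_i/B$, where a choice node selects the action for $x_i=0$ or for $x_i=1$. For $i=N+1$ it has mean $-b_j/B$. The last action moves to *heads* if $\xi\ne\xi'$ and to *tails* otherwise.

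Each sign is set at a uniformly random step. Given $j$, the two signs are therefore independent with mean

$$y_j=\frac{\sum_ia_{ij}x_i-b_j}{(N+1)B}.$$

The probability of heads is $\frac12-\frac1{2d}\sum_jy_j^2$. It equals $\frac12$ if $x$ is a solution. Otherwise it is at most $\frac12-\gamma$, where $\gamma=1/(2d(N+1)^2B^2)$.

Take $L=\lceil27\gamma^{-1/d}\rceil$ and build the network for a coin of level $d$, with utility 1 at *heads* and 0 elsewhere. It has $12d+3\le n$ states. By Lemma 4, its optimal value is at least $\frac12$ if the system has a solution, and at most $\frac12-\frac1{54}$ if it has none. In the second case it does not matter that different coins may use different assignments.

For fixed $n$ we have $L\le2^{4N/d^2}N^{O(1)}$. So the input length is $S=O(2^{5N/d^2})$, and the network is built in time $S^{O(1)}$. For large $n$ we have $n\le13d$. An algorithm with running time $O(S^{cn^2})$ would then decide the system in time $O(2^{845cN})+2^{O(N/d^2)}$. This contradicts ETH when $c$ is small and $n$ is large. ∎

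Since $h\le S$, the exponent of $h$ in Theorem 2 cannot be lowered to $o(n^2)$ under ETH.

## Related Work and Discussion

The action model and the question are Doan's (1996), building on Chrisman (1992). Ha and Haddawy (1996) recover much of the precision lost by Doan's rule by keeping the projection tree unflattened, but their affine-trees grow exponentially with the plan. Gracia and Lahijanian (2026) show that interval abstractions of continuous systems can give trivial bounds even as the state partition is refined. That is a different source of loss from the accumulation over time studied here.

For unbounded horizons, approximation algorithms rely on structural assumptions such as a Doeblin condition (Chatterjee *et al.* 2026) or posterior determinism (Fijalkow *et al.* 2026). For finite horizons with full observation, Tseng (1990) obtained a running time logarithmic in the horizon under additional assumptions on the transition probabilities. Balaji *et al.* (2019) showed that the exact fully observable problem is EXPTIME-complete when the horizon is in binary and the number of states is part of the input. Our algorithm restricts only the number of states. It also covers adversarial probabilities and any acyclic network.

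The variation of a bounded martingale with no limit on its number of values can be of order $\sqrt T$ (Mertens & Zamir 1977). The polylogarithmic behavior with few states was discovered for branching programs by Brody and Verbin (2010), sharpened by Steinberger (2013), and extended to Fourier coefficients by Chattopadhyay *et al.* (2018). Lemmas 1 and 4 adapt those ideas. Our contribution is the passage from that sensitivity bound to a finite representation closed under sequencing and choice, through Lemma 3 and the joint rounding of input and output. The resulting algorithms and the $n^2$ lower bounds are also ours.

The results have limits. They do not cover the infinite metric state spaces of DRIPS, or plans that branch on observations. The tables are far too large to build in full for realistic $n$, and we make no claim about practical performance. Theorem 4 uses actions whose probabilities depend on $T$. Theorem 5 uses the structure of a network, and we do not know whether its bound also holds for the plain horizon problem of Corollary 1. The main open question is whether a running time polylogarithmic in the horizon is possible for a fixed number of states when the planner receives observations.
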